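# Kernel Variational Transport for f-Divergences on Constrained Domains: Optimal Total Variation Rates along Realizable Annealing Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an $f$-divergence to a target on a convex body, where the target has a positive $C^2$ density known up to a constant. Nguyen and Sakurai noted that a kernel-based particle update seems hard to derive for divergences other than KL. We give one for every $C^2$ convex generator with $f''(1)>0$, by letting each particle carry its own log-density. With annealing and momentum, the resulting algorithm, **densityVT**, converges in the objective itself.

Our main assumption is that the annealing path is generated by velocity fields in the kernel space. A number $\kappa$ measures the size of these fields. With $N\ge16\kappa^2$ particles and $N$ target queries, the expected total variation and KL errors are $O(\kappa/\sqrt N)$, with no further dependence on the dimension. In the worst case over kernels and paths, no algorithm improves the total variation bound by more than a constant factor. For fixed $\kappa$, the $f$-divergence is $O(1/N)$. Under smoothness of order $q$, a deterministic variant that reuses its particles for $T$ steps has error $O(T^{-2}+(\log N/N)^{2q/d})$.

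We verify the assumption for all smooth positive targets on the simplex and the ball, using Matérn kernels. For weakly coupled polynomial Markov random fields of bounded degree on the cube, we construct a kernel for which $\kappa$ is polynomial in $d$.

## 1 Introduction

Distributional optimization asks for a minimizer of a functional $F$ over probability distributions on a domain $\mathcal X$. A central case is $F(p)=D(p\|p^*)$, where $D$ is a divergence and $p^*$ is a target. Variational Transport (**VT**, [2]) estimates a descent direction from $N$ particles and pushes the current distribution along it. Nguyen and Sakurai [1] use a mirror map to extend **VT** to constrained domains. Their aim is to bound $F(p_T)$, where $p_T$ is the transported distribution, by an optimization error plus a statistical error of order $N^{-1/2}$.

Their work leaves three questions open. First, their theorem assumes that the mirror map has a bounded Hessian, which is impossible when its gradient sends a bounded domain onto $\mathbb R^d$. Second, they relate their method to a closed-form kernel update for KL, and remark that other divergences may not have one. Third, they ask whether momentum can accelerate such methods. Moreover, even for KL, the standard finite-particle guarantees for kernel updates concern weak discrepancies and do not bound $F(p_T)$.

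This paper treats these questions together for an annealed algorithm. The main hypothesis is that the kernel can realize the annealing path (Assumption 2). The contributions are as follows.

1. We derive an unbiased kernel update for every smooth $f$-divergence, with no density estimation (Proposition 2).
2. Under Assumption 2, we prove total variation and KL bounds of order $\kappa/\sqrt N$ (Theorem 4), and a matching worst-case lower bound for total variation (Theorem 5).
3. Under exact realizability and additional smoothness, we prove a $T^{-2}$ rate for Nesterov momentum with reused particles (Theorem 6).
4. We verify Assumption 2 for arbitrary smooth positive targets on the simplex and the ball, and with polynomial constants for a high-dimensional class (Propositions 7 and 8).

None of these results assumes geodesic convexity or gradient dominance.

## 2 Related Works

Stein variational gradient descent (**SVGD**, [3]) and its mirrored version [4] are kernel updates for KL. Finite-particle rates in kernel Stein discrepancy were proved in [5, 6]. Banerjee, Balasubramanian and Ghosal [7] obtained the order $N^{-1/2}$ in that discrepancy, and Wasserstein rates whose exponent deteriorates with the dimension. Uniform-in-time results for target-adapted kernels appear in [8]. Our bounds are in total variation and in the objective, but they concern a modified algorithm. Using one fresh particle per step is the idea of Das and Nagaraj [6].

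For other objectives, [9, 10] estimate a density ratio or its gradient from particle positions. Han and Liu [11] track densities along **SVGD** to perform importance sampling. We use their bookkeeping and feed the tracked values back into the update. Our simplest choice of weights corresponds to the log-variance loss [16].

Annealed **SVGD** was proposed in [12]. The methods closest to ours are Stein transport [13] and the kernel Fisher–Rao flow [14]. They follow a tempering path by solving a kernel linear system at each step. Regularized **SVGD** [22] also requires such solves, whereas our method does not. Guo, Tao and Chen [15] bound the error of annealed Langevin dynamics by the action of the path, and Assumption 2 plays a similar role here.

Our Lyapunov function is of a type used in adaptive control; see [17] for a kernel version. We combine it with path-length [18] and self-bounding [19] arguments from learning theory. Recent acceleration results over measures [20, 21] assume geodesic convexity. To our knowledge, an optimal finite-particle total variation bound was not previously known for a Stein-type transport method.

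## 3 Background: Divergences, Mirror Steps and Stein Operators

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with nonempty interior. We write $T\sharp p$ for a push-forward measure.

### 3.1 Divergences and Annealing Paths

Throughout, $f\in C^2(0,\infty)$ is convex with $f''(1)>0$. We normalize it so that $f(1)=f'(1)=0$. For positive densities,

$$D_f(p\|\pi)=\int f(p/\pi)\,d\pi=\mathbb E_p\,\psi_f\big(\log(p/\pi)\big),\qquad \psi_f(\ell)=e^{-\ell}f(e^\ell).$$

The derivative $\psi_f'(\ell)$ has the sign of $\ell$, and $\psi_f''(0)=f''(1)$.

| Divergence | Weight $\psi_f'(\ell)$ |
|---|---|
| $\mathrm{KL}(p\Vert\pi)$ | $1-e^{-\ell}$ |
| $\mathrm{KL}(\pi\Vert p)$ | $\ell e^{-\ell}$ |
| Jensen–Shannon (JS) | $\frac12e^{-\ell}\log\frac{1+e^\ell}{2}$ |
| Squared Hellinger | $e^{-\ell/2}-e^{-\ell}$ |
| $\chi^2$ | $2\sinh\ell$ |

An *annealing path* is a family $\pi_s=e^{-V_s}/Z_s$, $s\in[0,1]$, with $\pi_1=p^*$ and $Z_0=1$. We can sample $p_0=\pi_0$ and evaluate its density. A *query* returns $V_s(x)$ and $\nabla V_s(x)$. The constants $Z_s$ are unknown for $s>0$. The usual choice is $V_s=(1-s)V_0+sV_1$.

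### 3.2 Mirror Steps

A mirror map $\varphi$ defines the step $R(x,v)=\nabla\varphi^*(\nabla\varphi(x)+v)$. We work with any map $R:\mathcal X\times\{|v|\le\frac12\}\to\mathcal X$ that has the following properties:

- $R(x,0)=x$;
- $R(x,v)\in\partial\mathcal X$ whenever $x\in\partial\mathcal X$;
- $M(x)=\partial_vR(x,0)$ is symmetric.

Appendix A.5 gives smooth examples for the simplex, the ball and the cube. For a vector field $\xi$, put $\Phi_\xi(x)=R(x,\xi(x))$.

### 3.3 The Mirrored Stein Operator

Let $\mathcal H_k$ be the reproducing kernel Hilbert space of a kernel $k$ on $\mathcal X$, and let $\mathcal H=\mathcal H_k^d$. The following assumption is in force throughout.

**Assumption 1** (Regularity). $R$ is $C^3$, $V$ is $C^2$ in $(s,x)$, and $\mathcal H_k$ embeds continuously in $C^2(\mathcal X)$.

As in [4], define

$$\mathcal S_s\xi=\operatorname{div}(M\xi)-\langle\nabla V_s,M\xi\rangle .$$

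Then $\mathcal S_s\xi(x)=\langle\xi,g_s(x)\rangle_{\mathcal H}$, where

$$g_s(x)=k(\cdot,x)\,(\operatorname{div}M-M\nabla V_s)(x)+M(x)\nabla_xk(\cdot,x).$$

To handle the unknown $Z_s$, we use the Hilbert space $\Theta=\mathcal H\times\mathbb R$ and the features $\bar g_s(x)=(g_s(x),1)$.

**Lemma 1.** *We have $\int\mathcal S_s\xi\,d\pi_s=0$ for all $\xi\in\mathcal H$. There is a constant $B\ge1$ such that $\|\bar g_s(x)\|\le B$ and the following holds. If $0\le\Delta\le1-s$ and $\|\xi\|+\Delta\le1/B$, then $\Phi_\xi$ is an orientation-preserving diffeomorphism of $\mathcal X$, and*

$$\big|V_{s+\Delta}\circ\Phi_\xi-V_s-\log\det D\Phi_\xi+\mathcal S_s\xi-\Delta\,\partial_sV_s\big|\le B^2(\|\xi\|+\Delta)^2,\tag{1}$$

$$\|\bar g_{s+\Delta}\circ\Phi_\xi-\bar g_s\|\le B^2(\|\xi\|+\Delta)\tag{2}$$

*at every point of $\mathcal X$. One can bound $B$ by a fixed polynomial in $d$, the norm of the embedding, and the suprema of the partial derivatives of $R$ (orders 1 to 3) and of $V$ (orders 1 and 2).*

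The proof is in Appendix A.1. From now on, $B$ is any constant satisfying the bounds and the diffeomorphism property in Lemma 1.

## 4 The Density-Carrying Variational Transport (densityVT) Algorithm

### 4.1 A Kernel Update for Every Smooth f-Divergence

**Proposition 2.** *For every positive continuous density $p$ and every $\xi\in\mathcal H$,*

$$\frac{d}{du}\Big|_{u=0}D_f(\Phi_{u\xi}\sharp p\,\|\,\pi_s)=-\Big\langle\xi,\ \mathbb E_{x\sim p}\Big[\psi_f'\Big(\log\frac{p(x)}{\pi_s(x)}\Big)g_s(x)\Big]\Big\rangle .$$

*Proof.* By the change of variables formula and (1), the log-ratio of $\Phi_{u\xi}\sharp p$ to $\pi_s$ at the point $\Phi_{u\xi}(x)$ equals $\log(p/\pi_s)(x)-u\,\mathcal S_s\xi(x)+O(u^2)$, uniformly in $x$. Apply $\psi_f$ and integrate against $p$. ∎

A particle that knows $\log(p/\pi_s)$ at its own position therefore gives an unbiased estimate of the descent direction. It can update $\log p$ exactly, by subtracting the log-Jacobian of each step. One additional scalar $c$ will estimate $\log Z_s$.

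We allow large weights to be moderated. For $\Lambda\ge0$, let $\psi$ be the $C^1$ function that equals $\psi_f$ on $[-\Lambda,\Lambda]$ and has $\psi''=1$ outside. There are constants $L,\mu>0$, depending only on $(f,\Lambda)$, such that

$$\psi'\text{ is }L\text{-Lipschitz},\qquad\psi(\ell)\ge\mu\ell^2/2.$$

The choice $\Lambda=0$ gives $\psi(\ell)=\ell^2/2$ and $L=\mu=1$.

**Algorithm 1 (densityVT).** The inputs are $\psi$, $N$, $T$, a radius $A$, a step size $\eta$, a weight $\omega\ge0$, and a mode, which is either *single pass* (with $T=N$) or *reuse*.

Draw $z_1,\dots,z_N$ independently from $p_0$. Set $x_i=z_i$, $\lambda_i=\log p_0(z_i)$, $c_0=0$ and $m_0=0\in\Theta$. For $t=0,\dots,T-1$, with $s_t=t/T$:

1. Let $I_t=\{t+1\}$ in single-pass mode, and $I_t=\{1,\dots,N\}$ in reuse mode.
2. For $i\in I_t$, let $w_i=\psi'(\lambda_i+V_{s_t}(x_i)+c_t)$. Set
$$G_t=\frac1{|I_t|}\sum_{i\in I_t}\big((w_i+\omega)\,g_{s_t}(x_i),\ w_i\big)\in\Theta.$$
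3. Set $m_{t+1}=\Pi(m_t+\eta G_t)$, where $\Pi$ projects onto the centered ball of radius $A/T$ in $\Theta$.
4. Let $\theta_t=(\xi_t,\gamma_t)$ equal $m_t$ in single-pass mode, and $m_{t+1}+\eta G_t$ in reuse mode.
5. For every $i$, set $\lambda_i\leftarrow\lambda_i-\log\det D\Phi_{\xi_t}(x_i)$ and then $x_i\leftarrow\Phi_{\xi_t}(x_i)$. Set $c_{t+1}=c_t-\gamma_t$.

Define

$$X_t=\Phi_{\xi_{t-1}}\circ\dots\circ\Phi_{\xi_0},\qquad p_t=X_t\sharp p_0,\qquad \ell_t=(\log p_t+V_{s_t})\circ X_t+c_t .$$

Thus $\ell_0=0$, and the weight of particle $i$ at step $t$ is $\psi'(\ell_t(z_i))$.

The output is $p_T$. Passing new draws from $p_0$ through $X_T$ gives independent samples from $p_T$, together with their exact densities, without further queries. In reuse mode, steps 3 and 4 are Nesterov's update with momentum coefficient one, together with a projection. The single-pass mode uses $O(N^3)$ evaluations of $k$ and its derivatives, and the reuse mode uses $O(N^2T^2)$.

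### 4.2 Continuous-Time Dynamics

**Assumption 2** (Realizable path). There are $A\ge1$, $\varepsilon\ge0$ and a curve $\theta_s^*=(\xi_s^*,\gamma_s^*)\in\Theta$ such that

$$\sup_{s,x}\big|\partial_sV_s(x)-\mathcal S_s\xi_s^*(x)-\gamma_s^*\big|\le\varepsilon,\qquad\|\theta_0^*\|+\operatorname{Var}(\theta^*)\le A.$$

Here $\operatorname{Var}(\theta^*)$ is the total variation of the curve on $[0,1]$. We put $\kappa=AB$.

For $\varepsilon=0$, the first condition is the continuity equation $\partial_s\pi_s+\operatorname{div}(\pi_sM\xi_s^*)=0$, with $\gamma_s^*=-\partial_s\log Z_s$. The algorithm uses the upper bound $A$, but it does not know $\theta^*$.

The mechanism is easiest to see in continuous time. Let $\nu$ be any distribution of starting points, and define $\ell_s$ as above. For a gain $\tau>0$, consider

$$\dot X_s=(M\xi_s)(X_s),\qquad\dot c_s=-\gamma_s,\qquad\dot\theta_s=\tau\int\psi'(\ell_s)\,\bar g_s(X_s)\,d\nu,$$

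started from $X_0=\mathrm{id}$, $c_0=0$ and $\theta_0=0$.

**Proposition 3.** *If Assumption 2 holds with $\varepsilon=0$ and $\theta^*\in C^1$, then every $C^1$ solution satisfies $\int\psi(\ell_s)\,d\nu\le A^2/(2\tau)$.*

*Proof.* We have $\dot\ell_s=-\langle\theta_s-\theta_s^*,\bar g_s(X_s)\rangle$. Let $E=2\tau\int\psi(\ell_s)\,d\nu+\|\theta_s-\theta_s^*\|^2$. In $\dot E$ the two terms containing $\psi'$ cancel, so

$$\dot E=-2\langle\theta_s-\theta_s^*,\dot\theta_s^*\rangle\le2\sqrt E\,\|\dot\theta_s^*\|.$$

Hence $\sqrt E\le A$. ∎

The cancellation holds wherever the particles are. This is why no convexity of the objective is needed.

### 4.3 Relation to Mirrored Stein Variational Gradient Descent

For KL, the direction in Proposition 2 is $\mathbb E_p[(1-\pi_s/p)g_s]$. Since $\mathbb E_{\pi_s}g_s=0$, it equals the mirrored **SVGD** direction $\mathbb E_pg_s$ of [4]. The estimators differ, however: ours vanishes particle by particle when $p=\pi_s$.

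The parameter $\omega$ adds a small multiple of the unweighted direction, which amounts to adding $\omega\,\mathrm{KL}$ to the objective. This term controls target mass that the particles miss. It keeps the constants polynomial even though $Z_s$ is unknown.

### 4.4 Convergence Analysis

**Theorem 4** (Single pass). *Let Assumptions 1 and 2 hold, with $N\ge16\kappa^2$ and $\varepsilon\le\kappa/\sqrt N$. Run the single-pass mode with $\eta=1/(LB^2N)$ and $\omega=L\kappa/\sqrt N$. It makes $N$ queries, and*

$$\mathbb E\,\mathrm{KL}(p_N\|p^*)\le\frac{300\,\kappa}{\sqrt N},\tag{3}$$

$$\max\big\{\mathbb E\,\mathrm{TV}(p_N,p^*),\ \mathbb E|c_N-\log Z_1|\big\}\le\big(300+25\sqrt{L/\mu}\big)\frac{\kappa}{\sqrt N},\tag{4}$$

$$\mathbb E\,D_f(p_N\|p^*)\le\frac{C(f,\Lambda,\kappa)}{N}.\tag{5}$$

*The bound (5) also holds with $\omega=0$.*

The proof is in Appendix A.2. The constant in (5) can be exponential in $\kappa$, or larger for rapidly growing generators. For a fixed $\Lambda$, the bounds (3) and (4) are linear in $\kappa$.

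Since $\mathrm{JS}\le(\log2)\mathrm{TV}$ and $\mathcal W_1\le\operatorname{diam}(\mathcal X)\mathrm{TV}$, the theorem bounds all three objectives considered in [1].

**Theorem 5** (Lower bound). *There are absolute constants $B_0,c_*>0$ with the following property. For every $A\ge1$ and $N\ge16A^2$, there are a kernel on $[0,1]$ and a finite family of paths that satisfy Assumptions 1 and 2 with constants $B_0$, $A$ and $\varepsilon=0$. Every randomized adaptive algorithm that makes $N$ queries and returns a distribution $\hat p$ satisfies, on some path in the family,*

$$\mathbb E\,\mathrm{TV}(\hat p,p^*)\ge\frac{c_*A}{\sqrt N},\qquad\mathbb E\,D_f(\hat p\|p^*)\ge\frac{c_fA^2}{N},$$

*where $c_f>0$ depends only on $f$.*

The proof is in Appendix A.3. Over the class covered by Theorem 4, the total variation bound is therefore optimal in both $\kappa$ and $N$, and (5) is optimal in $N$.

With more smoothness and more queries, the error can decay faster in the number of particles.

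**Theorem 6** (Particle reuse and acceleration). *Let Assumptions 1 and 2 hold with $\varepsilon=0$. For an integer $q\ge1$, suppose that $R\in C^{q+2}$, that $V_0,V_1\in C^q$, and that $\mathcal H_k$ embeds continuously in $C^{q+1}$. Run the reuse mode with $\omega=0$ and $\eta=1/(225L\kappa^2B^2)$. There are constants $C$ and $T_0$, independent of $N$ and $T$, such that for all $N\ge2$ and $T\ge T_0$,*

$$\mathbb E\,D_f(p_T\|p^*)\le C\Big(\frac1{T^2}+\Big(\frac{\log N}{N}\Big)^{2q/d}\Big).$$

The proof is in Appendix A.4. The only randomness is the initial draw, and the statistical term does not grow with $T$.

In the settings of Theorems 4 and 6, the proofs show that $|\ell_t|\le4\kappa$ everywhere. If $\Lambda\ge4\kappa$, the weights $w_i$ are thus given exactly by $\psi_f'$.

## 5 Case Studies

We use the steps of Appendix A.5. The first result covers the two domains studied in [1].

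**Proposition 7.** *Let $\mathcal X$ be the simplex or the unit ball, and let $V\in C^\infty([0,1]\times\mathcal X)$. Suppose that $C^j(\mathcal X)\subset\mathcal H_k\subset C^2(\mathcal X)$ continuously for some $j$. Then Assumption 2 holds with $\varepsilon=0$ and some finite $A$.*

The Matérn kernel whose space is the Sobolev space of order $j>q+1+d/2$ satisfies this hypothesis and that of Theorem 6. With such a kernel, Theorems 4 and 6 apply to every target that is smooth and positive on the closed domain, including multimodal ones.

Suppose instead that $\mathcal H_k$ is only dense in $C^1$, as for the Gaussian kernel. Approximating the smooth fields from the proof of Proposition 7 by a piecewise constant curve in $\mathcal H$ gives Assumption 2 for each $\varepsilon\in(0,\frac14]$. For large $N$, Theorem 4 with $A=\varepsilon\sqrt N/B$ then gives total variation error $O(\varepsilon)$.

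Proposition 7 does not control the dependence of $A$ on $d$. The next result does so for a class of non-product targets.

**Proposition 8.** *For integers $D,n_0\ge1$, there is $\beta_0>0$ with the following property. Let $\mathcal G$ be a graph on $\{1,\dots,d\}$ of maximum degree at most $D$. On $[0,1]^d$, let $V_s=sU$, where*

$$U(x)=\sum_{\{i,j\}\in\mathcal G}U_{ij}(x_i,x_j)$$

*and each $U_{ij}$ is a polynomial of degree at most $n_0$ with $\|U_{ij}\|_\infty\le\beta_0$. There is a kernel, depending only on $(\mathcal G,D,n_0)$, for which Assumption 2 holds with $\varepsilon=0$ and $\kappa\le C(D,n_0)\,d^{O(1)}$.*

For these targets, $d^{O(1)}/\delta^2$ particles give expected total variation error $\delta$. Both propositions are proved in Appendix A.6.

## 6 Conclusions and Future Works

Carrying one extra number per particle yields a kernel update for every smooth $f$-divergence. Along a realizable annealing path, this update converges in the objective and attains the optimal worst-case total variation rate.

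The analysis requires annealing and evaluations of the target density. It gives no linear rate, and it does not cover unmodified **SVGD** or targets known only through samples. The number $\kappa$ can also be exponential in $d$. It would be useful to find larger classes for which $\kappa$ is polynomial, and to obtain polynomial constants in Theorem 6.

## A Appendices

### A.1 Proof of Lemma 1 and Basic Estimates

*Proof of Lemma 1.* All implied constants in this proof are polynomial in the quantities listed in the lemma.

Write $R(x,v)=x+M(x)v+Q(x,v)$. Taylor's theorem gives $|Q|+|\partial_xQ|=O(|v|^2)$ and $|\partial_vQ|=O(|v|)$. For small $\|\xi\|$, it follows that

$$\Phi_\xi=\mathrm{id}+M\xi+O(\|\xi\|^2)\quad\text{in }C^1,\qquad\|D\Phi_\xi-I\|_{\rm op}\le\tfrac12 .$$

Since $\mathcal X$ is convex, $\Phi_\xi$ is injective. It is an open map on the interior and sends the boundary to the boundary. The image of the interior is therefore both open and relatively closed in the interior, so $\Phi_\xi$ is onto.

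Taylor expansion also gives

$$\log\det D\Phi_\xi=\operatorname{div}(M\xi)+O(\|\xi\|^2),$$

$$V_{s+\Delta}\circ\Phi_\xi-V_s=\langle\nabla V_s,M\xi\rangle+\Delta\,\partial_sV_s+O\big((\|\xi\|+\Delta)^2\big).$$

These prove (1).

For $\zeta$ in the unit ball of $\mathcal H$, the functions $(s,x)\mapsto\mathcal S_s\zeta(x)$ are uniformly bounded and uniformly Lipschitz. Hence $\bar g$ is bounded and Lipschitz, which gives (2).

Finally, differentiating $\int\pi_s(\Phi_{u\xi})\det D\Phi_{u\xi}\,dx=1$ at $u=0$ gives $\int\mathcal S_s\xi\,d\pi_s=0$. ∎

We now record three facts used in both convergence proofs.

**The recursion for $\ell_t$.** Put $\Delta=1/T$, $a_t=\Delta\theta^*_{s_t}$ and $a_{-1}=0$. Assumption 2 gives

$$\|a_t\|\le A\Delta,\qquad\sum_{t=0}^T\|a_t-a_{t-1}\|\le A\Delta.\tag{6}$$

In particular, $\Pi$ does not increase the distance to any $a_t$.

Define $(J_t\theta)(z)=\langle\theta,\bar g_{s_t}(X_t(z))\rangle$, so that $|J_t\theta|\le B\|\theta\|$. If $\|\theta_t\|+\Delta\le1/B$, then (1) and Assumption 2 give

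$$\ell_{t+1}=\ell_t-J_t(\theta_t-a_t)+r_t,\qquad|r_t|\le B^2(\|\theta_t\|+\Delta)^2+\varepsilon\Delta.\tag{7}$$

**Self-bounding of the loss.** Since $\psi\ge0$ and $\psi'$ is $L$-Lipschitz,

$$(\psi')^2\le2L\psi,\qquad\text{and so }\sqrt\psi\text{ is }\sqrt{L/2}\text{-Lipschitz}.\tag{8}$$

**From $\ell_T$ to the divergence.** Put $b=c_T-\log Z_1$. Then $\log(p_T/p^*)\circ X_T=\ell_T-b$, and hence $\int e^{-\ell_T}dp_0=e^{-b}$.

Suppose that $|\ell_T|\le4\kappa$. Then $|b|\le4\kappa$, and

$$|b|\le e^{4\kappa}|e^{-b}-1|\le e^{8\kappa}\int|\ell_T|\,dp_0 .$$

Also $\psi_f(u)\le Cu^2$ on $[-8\kappa,8\kappa]$. We conclude that

$$D_f(p_T\|p^*)=\int\psi_f(\ell_T-b)\,dp_0\le C(f,\kappa)\int\ell_T^2\,dp_0.\tag{9}$$

### A.2 Proof of Theorem 4

We allow any $0\le\omega\le L\kappa/\sqrt N$. Here $\Delta=1/N$ and $\theta_t=m_t$. Thus $\|\theta_t\|+\Delta\le2A/N\le1/B$, and (7) applies at every step.

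Put $e_t=m_t-a_t$. Since $4\kappa\le\sqrt N$ and $\varepsilon\le\kappa/\sqrt N$,

$$\|e_t\|\le\frac{2A}N,\qquad|r_t|\le\bar r:=\frac{2\kappa}{N^{3/2}},\qquad|\ell_{t+1}-\ell_t|\le\frac{3\kappa}N.$$

In particular, $|\ell_t|\le3\kappa$. Define

$$H_t=\int\psi(\ell_t)\,dp_0,\qquad K_t=\mathrm{KL}(p_t\|\pi_{s_t}),\qquad\mathcal E_t=H_t+\omega K_t+\frac{\|e_t\|^2}{2\eta}.$$

Let $e_t^{\mathcal H}$ be the $\mathcal H$-component of $e_t$, and put

$$P_t=\int\psi'(\ell_t)\,J_te_t\,dp_0,\qquad Q_t=\int\mathcal S_{s_t}e_t^{\mathcal H}\,dp_t .$$

We bound the change in each of the three terms of $\mathcal E_t$.

**The loss.** By (7), Taylor's theorem and (8),

$$H_{t+1}\le H_t-P_t+\bar r\sqrt{2LH_t}+\frac{9L\kappa^2}{2N^2}.$$

Using $\bar r\sqrt{2LH_t}\le H_t/N+LN\bar r^2/2$, we get

$$H_{t+1}\le\Big(1+\frac1N\Big)H_t-P_t+\frac{13L\kappa^2}{2N^2}.\tag{10}$$

**The KL term.** We have $K_t=\int\ell_t\,dp_0-c_t+\log Z_{s_t}$. In $K_{t+1}-K_t$ the contributions of $\gamma_t$ cancel, and (7) gives

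$$K_{t+1}\le K_t-Q_t+\bar r+|\delta_t|,\qquad\delta_t=\log\frac{Z_{s_{t+1}}}{Z_{s_t}}+\Delta\gamma^*_{s_t}.\tag{11}$$

Integrating Assumption 2 against $\pi_s$ and using Lemma 1 shows that $|\partial_s\log Z_s+\gamma_s^*|\le\varepsilon$. Since $\gamma^*$ has variation at most $A$,

$$\sum_t|\delta_t|\le\varepsilon+A/N\le2\kappa/\sqrt N.$$

**The momentum.** The objects $m_t$, $X_t$ and $\ell_t$ depend only on $z_1,\dots,z_t$, while $G_t$ evaluates them at the independent point $z_{t+1}$. Let $\mathbb E_t$ denote expectation given $z_1,\dots,z_t$. Then

$$\mathbb E_t\langle G_t,e_t\rangle=P_t+\omega Q_t.$$

Moreover, by (8),

$$\frac\eta2\,\mathbb E_t\|G_t\|^2\le\eta B^2(2LH_t+\omega^2)\le\frac{2H_t}N+\frac{L\kappa^2}{N^2}.$$

Both $\|m_{t+1}-a_t\|$ and $\|m_{t+1}-a_{t+1}\|$ are at most $2A/N$. The former is also at most $\|e_t+\eta G_t\|$. Therefore

$$\|e_{t+1}\|^2\le\|e_t+\eta G_t\|^2+\frac{4A}N\|a_{t+1}-a_t\|.$$

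It follows that

$$\mathbb E_t\frac{\|e_{t+1}\|^2}{2\eta}\le\frac{\|e_t\|^2}{2\eta}+P_t+\omega Q_t+\frac{2H_t}N+\frac{L\kappa^2}{N^2}+\frac{2A}{\eta N}\|a_{t+1}-a_t\|.\tag{12}$$

**Summation.** Add (10), $\omega$ times (11), and (12). The terms $P_t$ and $Q_t$ cancel. Since $H_t\le\mathcal E_t$,

$$\mathbb E\mathcal E_{t+1}\le\Big(1+\frac3N\Big)\mathbb E\mathcal E_t+\frac{15L\kappa^2}{2N^2}+\omega(\bar r+|\delta_t|)+\frac{2A}{\eta N}\|a_{t+1}-a_t\|.$$

The initial value satisfies $\mathcal E_0=\|a_0\|^2/(2\eta)\le\frac{2A}{\eta N}\|a_0\|$. Using (6) and $2A^2/(\eta N^2)=2L\kappa^2/N$, we obtain

$$\mathbb E[H_N+\omega K_N]\le e^3\Big(\frac{15}2+4+2\Big)\frac{L\kappa^2}N\le\frac{300L\kappa^2}N.\tag{13}$$

For $\omega=L\kappa/\sqrt N$, this is (3). For every allowed $\omega$, it also gives

$$\mathbb E\int\ell_N^2\,dp_0\le\frac{600L\kappa^2}{\mu N}.\tag{14}$$

Together with (9), this proves (5).

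For (4), let $\rho=p_N/p^*$. Under $p_N$, the function $\log\rho$ has mean $K_N$. Its variance equals that of $\ell_N$ under $p_0$. Hence

$$\mathrm{TV}(p_N,p^*)=\mathbb E_{p_N}(1-1/\rho)_+\le\mathbb E_{p_N}|\log\rho|\le K_N+\|\ell_N\|_{L^2(p_0)}.$$

The absolute value of $c_N-\log Z_1=\int\ell_N\,dp_0-K_N$ obeys the same bound. Now (3) and (14) give (4). ∎

### A.3 Proof of Theorem 5

We use the standard method of hidden bumps; compare [23]. Equip $[0,1]$ with the entropic step, so that $M(x)=x(1-x)$.

**Construction.** Divide $[\frac13,\frac23]$ into $2N$ intervals $I_j=[u_j,u_j+h)$, where $h=1/(6N)$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $|\chi'|\le1$, and put $\chi_j(x)=h\chi((x-u_j)/h)$.

For $\sigma\in\{\pm1\}^{2N}$ and $0<\epsilon\le\frac14$, define

$$\pi_s=1+s\epsilon\sum_j\sigma_j\chi_j',\qquad V_s=-\log\pi_s,\qquad\xi_s^*=-\frac{\epsilon\sum_j\sigma_j\chi_j}{M\pi_s}.$$

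Each $\pi_s$ is a probability density, and $\mathcal S_s\xi_s^*=\partial_sV_s$. We take $\gamma^*_s=0$.

Let $\mathcal H$ consist of the functions $\xi(x)=h\zeta(x/h)$ with $\zeta\in H^3(0,1/h)$, normed by $\|\xi\|=\|\zeta\|_{H^3}$. This is a reproducing kernel Hilbert space.

**The constants.** Change coordinates to $y=x/h$. This leaves the Stein operator, the Jacobians and both sides of (1) and (2) unchanged.

The step becomes $R(hy,hv)/h$. Its derivatives of orders 1 to 3 are bounded by an absolute constant. So are the derivatives of $V_s(hy)$ of orders 1 and 2, and the norm of the embedding $H^3(0,1/h)\subset C^2$. Lemma 1 therefore holds with an absolute constant $B_0$.

In the new coordinates, $\xi_s^*$ is a sum of $2N$ pieces with disjoint supports. Since $M\ge2/9$ on these supports, each piece and its $s$-derivative have $H^3$ norm $O(\epsilon)$. Hence

$$\|\theta_0^*\|+\operatorname{Var}(\theta^*)\le C_1\epsilon\sqrt N$$

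for an absolute constant $C_1\ge1$. Choose $\epsilon=A/(C_1\sqrt N)$, which is at most $\frac14$.

**The error.** Draw $\sigma$ uniformly. The answer to a query depends on at most one sign, and we reveal that sign to the algorithm. Given the transcript and the algorithm's randomness, at least $N$ signs remain independent and uniform.

For each such index $j$, the triangle inequality gives

$$\mathbb E_{\sigma_j}|\hat p-p^*|(I_j)\ge\epsilon\int|\chi_j'|=\epsilon h\|\chi'\|_{L^1}.$$

Summing over these indices gives $\mathbb E\,\mathrm{TV}(\hat p,p^*)\ge\epsilon\|\chi'\|_{L^1}/12$. Some fixed $\sigma$ therefore has at least this expected error.

Finally, $f(u)\ge c(1-u)^2$ on $[0,1]$ for some $c=c(f)>0$. Let $\rho$ be the density of the absolutely continuous part of $\hat p$ with respect to $p^*$. The singular part contributes a nonnegative amount to $D_f$, so

$$D_f(\hat p\|p^*)\ge c\int(1-\rho)_+^2\,dp^*\ge c\,\mathrm{TV}(\hat p,p^*)^2.$$

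Jensen's inequality gives the second claim. ∎

### A.4 Proof of Theorem 6

Let $\nu=\frac1N\sum_i\delta_{z_i}$ and $H(\ell)=\int\psi(\ell)\,d\nu$. Then $\langle G_t,\theta\rangle=\int\psi'(\ell_t)J_t\theta\,d\nu$ for every $\theta\in\Theta$.

Choose $\delta>0$ such that $\psi$ is convex on $[-2\delta,2\delta]$, and assume that

$$T\ge\max\big\{9\kappa,\ 2\kappa/\delta,\ 4L\kappa^2/(\mu\delta^2)\big\}.$$

**Step 1: the error at the particles.** This step holds for every initial configuration. In this proof, define

$$e_t=m_t-a_{t-1},\qquad v_t=\ell_t+J_te_t,\qquad y_{t+1}=\ell_t-\eta J_tG_t,\qquad\mathcal E_t=H(v_t)+\frac{\|e_t\|^2}{2\eta}.$$

Thus $\|e_t\|\le2A\Delta$ and $\mathcal E_0=0$.

We prove by induction that $\eta\|G_t\|\le A\Delta$. Suppose this holds for all $j<t$. For such $j$, we have $\|\theta_j\|+\Delta\le3A\Delta\le1/B$. By (7),

$$\ell_{j+1}=y_{j+1}-J_je_{j+1}+r_j,\qquad|r_j|\le9\kappa^2\Delta^2,\qquad|\ell_{j+1}-\ell_j|\le4\kappa\Delta.$$

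Using (2), we obtain

$$|v_{j+1}-y_{j+1}|\le|(J_{j+1}-J_j)e_{j+1}|+|r_j|\le15\kappa^2\Delta^2.\tag{15}$$

Next, note that $|v_j-\ell_j|\le2\kappa\Delta\le\delta$. We claim that, pointwise,

$$\psi(\ell_j)+\psi'(\ell_j)(v_j-\ell_j)\le(1+\Delta)\psi(v_j).$$

Where $|v_j|\le\delta$, this follows from convexity. Elsewhere, the left side is at most $\psi(v_j)+2L\kappa^2\Delta^2$, and

$$2L\kappa^2\Delta^2\le\Delta\mu\delta^2/2\le\Delta\psi(v_j).$$

This proves the claim. Integrating it against $\nu$ gives

$$H(\ell_j)+\langle G_j,e_j\rangle\le(1+\Delta)H(v_j).$$

Since $\eta LB^2\le1$, we also have $H(y_{j+1})\le H(\ell_j)-\frac\eta2\|G_j\|^2$. Combining these two inequalities,

$$H(y_{j+1})+\frac{\|e_j+\eta G_j\|^2}{2\eta}\le(1+\Delta)\mathcal E_j.$$

The projection gives $\|e_{j+1}\|\le\|e_j+\eta G_j\|+\|a_j-a_{j-1}\|$. By (8), (15) and Minkowski's inequality,

$$\sqrt{\mathcal E_{j+1}}\le\sqrt{(1+\Delta)\mathcal E_j}+15\kappa^2\Delta^2\sqrt{L/2}+\frac{\|a_j-a_{j-1}\|}{\sqrt{2\eta}}.$$

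Our choice of $\eta$ gives $A/\sqrt{2\eta}=15\kappa^2\sqrt{L/2}$. Iterating and using (6),

$$\sqrt{\mathcal E_t}\le30\sqrt e\,\kappa^2\Delta\sqrt{L/2}\le50\kappa^2\Delta\sqrt{L/2}.$$

Since $|v_t-\ell_t|\le2\kappa\Delta$, another use of (8) yields

$$\sqrt{H(\ell_t)}\le52\kappa^2\Delta\sqrt{L/2}.$$

Consequently,

$$\eta\|G_t\|\le\eta B\sqrt{2LH(\ell_t)}\le\frac{52\Delta}{225B}\le A\Delta,$$

which closes the induction. We have proved that

$$\|\xi_t\|\le\frac{2A}T,\qquad|\ell_t|\le4\kappa,\qquad\int\ell_T^2\,d\nu\le\frac{52^2L\kappa^4}{\mu T^2}.\tag{16}$$

**Step 2: regularity uniform in $N$ and $T$.** We can write

$$\Phi_\xi(x)-x=\Big(\int_0^1\partial_vR(x,u\xi(x))\,du\Big)\xi(x).$$

Hence (16) implies $\|\Phi_{\xi_t}-\mathrm{id}\|_{C^{q+1}}\le C/T$. For $1\le j\le q+1$, the chain rule gives

$$\|D^jX_{t+1}\|_\infty\le\Big(1+\frac CT\Big)\|D^jX_t\|_\infty+\frac CT\,P_j,$$

where $P_j$ is a fixed polynomial in the norms $\|D^iX_t\|_\infty$ with $1\le i<j$. Induction on $j$ shows that $\|X_T\|_{C^{q+1}}\le C$.

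After increasing $T_0$, we also have $\det DX_T\ge(1-C/T)^{dT}\ge c>0$. Now

$$\ell_T=-V_0-\log\det DX_T+V_1\circ X_T+c_T .$$

Together with $|\ell_T|\le4\kappa$, this gives $\|\ell_T\|_{C^q}\le C$.

**Step 3: from the particles to the whole domain.** We use the stability argument of [25]. It holds simultaneously for all smooth functions, so the dependence of $\ell_T$ on the particles causes no difficulty.

For $h\le1$, partition $\mathcal X$ into the Voronoi cells of a maximal $h$-separated subset. Each cell has diameter at most $2h$. Since $\mathcal X$ is a convex body, each cell also contains a ball of radius $ch$.

Let $W$ be the space of functions that are polynomials of degree less than $q$ on each cell. Then $\dim W\le Ch^{-d}$. Since $p_0$ is bounded below, equivalence of norms on polynomials and scaling give

$$\|P\|_\infty^2\le Ch^{-d}\|P\|^2_{L^2(p_0)}\qquad(P\in W).$$

If $\mathbf b(z)$ lists the values at $z$ of an orthonormal basis of $W$, this says that $|\mathbf b(z)|^2\le Ch^{-d}$.

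The matrix Chernoff inequality [24] states the following. Consider $N$ independent positive semidefinite $n\times n$ matrices, each with mean $I$ and norm at most $K$. Their average has least eigenvalue below $\frac12$ with probability at most $ne^{-N/(8K)}$.

Apply this to the matrices $\mathbf b(z_i)\mathbf b(z_i)^\top$, with $h=(C_2\log N/N)^{1/d}$ and $C_2$ large. Outside an event of probability at most $N^{-2q/d}$,

$$\|P\|_{L^2(p_0)}\le\sqrt2\,\|P\|_{L^2(\nu)}\qquad\text{for all }P\in W.$$

By Step 2 and Taylor's theorem, some $P\in W$ satisfies $\|\ell_T-P\|_\infty\le Ch^q$. Outside the exceptional event, therefore,

$$\|\ell_T\|_{L^2(p_0)}\le\sqrt2\,\|\ell_T\|_{L^2(\nu)}+Ch^q\le C(T^{-1}+h^q).$$

On the exceptional event, and for the finitely many $N$ with $h>1$, we use $|\ell_T|\le4\kappa$. The theorem now follows from (9). ∎

### A.5 Details of the Mirror Steps

**The simplex.** Let $\mathcal X=\{x\in\mathbb R^d:x_i\ge0,\ \sum_ix_i\le1\}$. The entropic mirror map gives

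$$R(x,v)_i=\frac{x_ie^{v_i}}{1-\sum_jx_j+\sum_jx_je^{v_j}},\qquad M(x)=\operatorname{diag}(x)-xx^\top.$$

This step is smooth on the closed simplex and preserves each face.

**The cube.** We apply the one-dimensional entropic step in each coordinate. This gives $M(x)=\operatorname{diag}(x_i(1-x_i))$.

**The unit ball.** We use $\varphi(x)=-\sqrt{1-|x|^2}$, which differs from the map in [1]. We also scale the dual increment by $(1-|x|^2)^{-1/2}$. The result is

$$R(x,v)=\frac{x+v}{\sqrt{1-|x|^2+|x+v|^2}},\qquad M(x)=I-xx^\top.$$

The denominator is at least $1-|v|$, so the step is smooth on the closed ball. It preserves the sphere.

In all three cases, $M(x)$ annihilates the normal vectors at boundary points $x$.

### A.6 Proofs of Propositions 7 and 8

Write $\mathcal Lu=\operatorname{div}(M\nabla u)$.

*Proof of Proposition 7.* We first invert $\mathcal L$ on smooth functions, using its classical polynomial eigenspaces [27].

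Since $M$ annihilates normals, $\mathcal L$ is symmetric in $L^2(\mathcal X)$ on functions that are smooth up to the boundary. Let $\mathcal P_n$ denote the polynomials of degree at most $n$. For both domains, the quadratic part of $M$ is $-xx^\top$, so $\mathcal L+n(n+d)$ maps $\mathcal P_n$ into $\mathcal P_{n-1}$. By symmetry, $\mathcal L$ acts as $-n(n+d)$ on $\mathcal P_n\ominus\mathcal P_{n-1}$.

Let $w$ be smooth with integral zero, and let $w_n$ be its orthogonal projection onto this space. For $n\ge1$ and every $l$,

$$\|w_n\|_{L^2}\le n^{-2l}\|\mathcal L^lw\|_{L^2}.$$

Markov's inequality on a convex body [26] states that $\|\nabla P\|_\infty\le Cn^2\|P\|_\infty$ for $P\in\mathcal P_n$. Thus $|P|\ge\|P\|_\infty/2$ on a set of volume at least $cn^{-2d}$. It follows that

$$\|P\|_{C^{j+1}}\le Cn^{2j+2+d}\|P\|_{L^2}.$$

For $l$ sufficiently large, the series

$$\mathcal L^{-1}w=-\sum_{n\ge1}\frac{w_n}{n(n+d)}$$

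therefore converges in $C^{j+1}$. Its sum solves $\mathcal Lu=w$, and $\|\mathcal L^{-1}w\|_{C^{j+1}}\le C\|w\|_{C^{2l}}$.

Now set

$$\xi_s^*=-\frac{\nabla\mathcal L^{-1}(\partial_s\pi_s)}{\pi_s},\qquad\gamma_s^*=-\partial_s\log Z_s.$$

Then $\mathcal S_s\xi_s^*=-\partial_s\log\pi_s=\partial_sV_s-\gamma_s^*$. The curve $\theta^*$ is Lipschitz into $C^j\times\mathbb R$, and hence into $\Theta$. ∎

*Proof of Proposition 8.* Constants in this proof depend only on $D$ and $n_0$.

**A norm on polynomials.** Let $P_n$ be the Legendre polynomials on $[0,1]$, normalized by $P_n(1)=1$. We use the following classical facts [28]:

- $|P_n|\le1$ and $(x(1-x)P_n')'=-n(n+1)P_n$;
- the Legendre coefficients of $P_mP_n$ are nonnegative and sum to $1$;
- the Legendre coefficients of $P_n'$ are nonnegative and sum to $n(n+1)$.

Put $P_\alpha(x)=\prod_iP_{\alpha_i}(x_i)$. Let $\|w\|_*$ be the sum of the absolute values of the coefficients of $w$ in this basis. By the facts above, this norm is submultiplicative, it dominates the supremum norm, and

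$$\sum_i\|\partial_iu\|_*\le\|\mathcal Lu\|_*.\tag{17}$$

**The kernel.** Let $\mathcal K_n$ consist of the multi-indices $\alpha$ with $|\alpha|\le n_0(n+1)$ whose support lies in a connected set of at most $n+2$ vertices. Since the graph has bounded degree, $|\mathcal K_n|\le dC^{n+1}$. Define

$$k(x,y)=\sum_{n\ge0}\rho^{2n}\sum_{\alpha\in\mathcal K_n}P_\alpha(x)P_\alpha(y).$$

Partial derivatives of $P_\alpha$ of order at most two are bounded by $(|\alpha|+1)^4$. For a sufficiently small $\rho=\rho(D,n_0)\in(0,1)$, the space $\mathcal H_k$ therefore embeds in $C^2$ with norm at most $C\sqrt d$. Lemma 1 then gives $B\le Cd^{O(1)}$.

Let $W_n=\operatorname{span}\{P_\alpha:\alpha\in\mathcal K_n\}$. This space is closed under differentiation, and $\|w\|_{\mathcal H_k}\le\rho^{-n}\|w\|_*$ for $w\in W_n$.

**The velocity.** Starting from $w_0=U$, define recursively

$$\bar w_n=\int w_n\,dx,\qquad u_n=\mathcal L^{-1}(w_n-\bar w_n),\qquad w_{n+1}=\sum_ix_i(1-x_i)\,\partial_iU\,\partial_iu_n.$$

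Here $\mathcal L^{-1}$ acts diagonally on the nonconstant $P_\alpha$. The last operation raises the degree by at most $n_0$, and adds at most one adjacent vertex to each monomial. Hence $w_n,u_n\in W_n$.

Let $\beta=\max_i\|x_i(1-x_i)\partial_iU\|_*$, so that $\beta\le C\beta_0$. Choose $\beta_0\le1$ small enough that $\beta\le\rho/2$. By (17),

$$\|w_n\|_*\le\beta^n\|U\|_*,\qquad\|(\nabla u_n,\bar w_n)\|_\Theta\le\rho^{-n}\|w_n\|_*\le2^{-n}\|U\|_*.$$

Define $\theta_s^*=\sum_{n\ge0}s^n(\nabla u_n,\bar w_n)$. Since $\mathcal S_s\nabla u_n+\bar w_n=w_n-sw_{n+1}$, the sum telescopes:

$$\mathcal S_s\xi_s^*+\gamma_s^*=U=\partial_sV_s .$$

Finally, $\|\theta_0^*\|+\operatorname{Var}(\theta^*)\le2\|U\|_*\le Cd$. Thus Assumption 2 holds with $\varepsilon=0$ and $A\le Cd$, which gives the bound on $\kappa$. ∎
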